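# Fresh Gradients Can Make Federated Gradient Tracking Overfit

Claude

*Autonomous unpublished manuscript*

***Abstract*— The convergence guarantees of `FedTrack` do not depend on when clients refresh their stored component gradients. We ask whether the same is true of the test error, and show that it is not. For smooth convex losses and $m$ clients with $n$ samples each, the relevant quantity is the harmonic mean of the times for which the first gradients of a round stay in memory. If this mean is large enough, `FedTrack` attains the optimal excess risk $O(1/\sqrt{mn})$. If clients instead cycle through their data at least once per round, with the published step-size and polynomially many local steps, the worst-case excess risk under the best stopping time is $\Theta(1/\log^2 n)$. The lower bound holds even when one model has zero loss on every example. For `FedLin` with $H$ local steps on $L$-smooth losses, the transition occurs at step-sizes of order $1/(LH^{3/2})$, well inside the range where the method converges. A short pause before the first refresh of each round restores the optimal rate.**

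## I. Introduction

Gradient tracking corrects the local steps of a federated algorithm with gradients computed at the last server model. `FedLin` [2] combines this correction with full local gradients. `FedTrack`, due to Mitra, Jaafar, Pappas and Hassani [1], combines it with a table of component gradients that is refreshed one entry at a time. The analysis in [1] allows any refresh order and treats the age of the table as an error to be controlled.

The finite sums in [1] are motivated by empirical risk minimization. This suggests a question: *does the model returned by `FedTrack` generalize, and does the answer depend on the refresh order?* We show that the order can change the sample complexity from polynomial to exponential, and that stale tables are the safe ones.

**Related Work:** Gradient descent generalizes on smooth convex losses because its steps are non-expansive, which makes it stable [4], [5]. The closest federated result is by Sun, Niu and Wei [6]. They study a version of `SCAFFOLD` [3] that is a stochastic form of `FedLin`. Their convex stability bound is exponential in the accumulated step-size, so they let the step-size decay like $1/t$. Lei, Wang and Yuan [7] avoid such decay for single-machine `SVRG`. Mangold et al. [8] prove that `SCAFFOLD` is contractive on strongly convex losses at step-sizes of order $1/(LH)$, when its control variates come from whole local trajectories. These results leave open whether the exponential factor in [6] is necessary.

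Attia and Koren [9] showed that Nesterov's method is exponentially unstable, by placing curvature along its trajectory. We borrow that idea, although our instability involves no momentum and cannot occur with one client. To pass from instability to test error, we use Feldman's nearly orthogonal directions [10] and the device of encoding the sample in the iterate, as in [11]. Our general upper bound compares empirical and population trajectories, as in [13], and telescopes gradient norms, as in error estimates for the implicit Euler scheme [12].

**Contributions:** We give a condition on the refresh schedule under which `FedTrack` has optimal excess risk at a constant step-size (Theorem 1). We prove that every schedule achieves $O(1/\log^2 n)$ (Theorem 2). Our main result is a matching lower bound for schedules that refresh early, including cyclic `FedTrack` and `FedLin` (Theorem 3). To our knowledge, this is the first proof that either method overfits on convex losses.

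## II. Problem Formulation

Client $i\in\{1,\dots,m\}$ holds $n\ge4$ samples $z_{ij}\sim P_i$, and all samples are independent. Given a loss $\phi$, let
$$f_{ij}=\phi(\cdot\,;z_{ij}),\qquad f_i=\frac1n\sum_j f_{ij},\qquad f=\frac1m\sum_i f_i.$$
The population risks are $F_i=\mathbb E_{z\sim P_i}\phi(\cdot\,;z)$ and $F=\frac1m\sum_iF_i$.

We call a problem *admissible* if every $\phi(\cdot\,;z):\mathbb R^d\to\mathbb R$ is convex, $L$-smooth and $LR$-Lipschitz, and $F$ has a minimizer $x^*$ with $\|x^*\|\le R$. The *excess risk* of an output $\hat x$ is $\mathbb E F(\hat x)-F(x^*)$.

## III. The Algorithm and Its Refresh Schedule

A *schedule* is an array of integers $0\le\tau_j^\ell\le\ell$, for $1\le j\le n$ and $0\le\ell<H$. It is fixed in advance and shared by all clients and rounds. Starting from $\bar x_0=0$, round $t$ of `FedTrack` sets $x_{i,0}=\bar x_t$ and performs
$$x_{i,\ell+1}=x_{i,\ell}-\eta\Big(\nabla f(\bar x_t)-\nabla f_i(\bar x_t)+\frac1n\sum_j\nabla f_{ij}(x_{i,\tau_j^\ell})\Big),\qquad \bar x_{t+1}=\frac1m\sum_i x_{i,H}.\tag{1}$$
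In the *cyclic* schedule, step $\ell\ge1$ refreshes the component $j\equiv\ell \pmod n$. The schedule $\tau_j^\ell=\ell$ gives `FedLin`.

We write $\alpha=\eta H$ and $\gamma=\eta LH$, and assume throughout that $\gamma\le1/8$. The step-size of [1] has $\gamma=1/18$.

**Freshness:** Let $\sigma_j=\#\{\ell:\tau_j^\ell=0\}$ be the number of steps for which the first gradient of component $j$ stays in the table. Define
$$U=\frac1n\sum_j\frac H{\sigma_j},\qquad U(\delta)=\frac1n\sum_j\frac1{\max\{\sigma_j/H,\delta\}}\quad(0<\delta\le1).$$
Thus $U(\delta)\le U$, with equality for $\delta\le1/H$.

**Regularity:** Let $\pi(k)$ be the fraction of pairs $(j,\ell)$ with $\tau_j^\ell=k$. A schedule is *regular* if
$$\pi(k)\le\frac1H\ \text{ for all }k\ge1,\qquad \sum_{H/2\le k\le3H/4}\pi(k)\ge\frac1{32}.\tag{2}$$
Only the lower bound uses this condition.

## IV. Main Results

**Theorem 1.** *Suppose $\gamma^2U\le1/2$, or $m=1$. On every admissible problem,*
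$$\mathbb EF(\bar x_T)-F(x^*)\le LR^2\Big(\frac1{2\gamma T}+\frac{7\gamma T}{mn}\Big).$$
*For $T=\lceil\sqrt{mn}/(4\gamma)\rceil$, this is at most $5LR^2/\sqrt{mn}$.*

**Theorem 2.** *There is a universal constant $C$ such that, for every schedule, every admissible problem and every $T\ge\log_2n$,*
$$\mathbb EF(\bar x_T)-F(x^*)\le CLR^2\Big(\frac1{\gamma T}+\frac1{\log^2n}+\frac{\gamma^2T^2}n\Big).$$
*For $T=\lceil\gamma^{-1}\log_2^2n\rceil$, this is $O(LR^2/\log^2n)$.*

**Theorem 3.** *Let $C_0=2^{33}$. Suppose the schedule is regular and $\gamma^2U(\delta)\ge C_0$. There is an admissible problem with two clients, in dimension $O_\delta(n^2)$, such that $\phi\ge0$, $\phi(x^*;z)=0$ for all $z$, and the following holds with probability at least $1/2$:*
$$F(\hat x)-F(x^*)\ge c(\delta)\frac{LR^2}{\log^2(nH)}\qquad\text{for all }\hat x\in\operatorname{conv}\{\bar x_0,\bar x_1,\dots\}.\tag{3}$$
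*Here $c(\delta)>0$ depends only on $\delta$.*

**Corollary 1.** *In (a) and (b), the constant in (3) depends only on $\gamma$.*

*(a) For `FedLin`, Theorem 1 applies if $\eta^2L^2H^3\le1/2$, and Theorem 3 applies if $\eta^2L^2H^3\ge C_0$.*

*(b) For cyclic `FedTrack` with $H\ge n$, Theorem 1 applies if $\gamma^2\frac Hn(1+\log n)\le1/2$, and Theorem 3 applies if $\gamma^2\frac Hn\log n\ge C_0$.*

*(c) Theorem 1 applies to every schedule that makes no refresh before step $2\gamma^2H$.*

**Discussion:** Fix any $\gamma\le1/8$ and let $n\le H\le n^{O(1)}$. By Theorem 2 and Corollary 1(b), optimally stopped cyclic `FedTrack` has worst-case excess risk $\Theta(LR^2/\log^2n)$ as $n\to\infty$. Neither averaging nor data-dependent stopping helps. On the hard instance the training loss is at most $LR^2/(2\gamma T)$, by Lemma 1 below, so the failure is one of generalization. In particular, no generalization bound of the form $\mathrm{poly}(T)/n$ holds for (1) in this regime.

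Corollary 1(c) gives a remedy. At $\gamma=1/18$, it suffices to leave the table untouched for the first $H/162$ steps of each round. This costs no additional gradients or communication. It also preserves the guarantees of [1], whose proofs use only $0\le\tau_j^\ell\le\ell$.

Our constants are large and have not been optimized. Theorem 3 is a statement about worst-case rates, and we make no claim about the size of the effect on practical data.

## V. Generalization Analysis

The mechanism is a mismatch of lifetimes. A gradient computed at $\bar x_t$ acts for $H$ steps through the correction in (1), but for only $\sigma_j$ steps through the table. Only its presence in the table draws two nearby runs together. When $\sigma_j\ll H$, a small perturbation can therefore push two clients in opposite directions while barely being damped. Later gradients can turn that disagreement into growth of the original perturbation.

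### A. Preliminaries

A convex $L$-smooth function $h$ satisfies
$$\|\nabla h(x)-\nabla h(y)\|^2\le L\langle\nabla h(x)-\nabla h(y),x-y\rangle.\tag{4}$$
Its proximal map $J_h=(I+\alpha\nabla h)^{-1}$ is non-expansive. For any minimizer $x^*$ of $h$, it satisfies [14]
$$h(J_h^kx)-h(x^*)\le\|x-x^*\|^2/(2\alpha k).\tag{5}$$

We write $\operatorname{avg}$ for the uniform average over $(i,j,\ell)$. The corrections in (1) sum to zero over clients, so
$$\bar x_{t+1}=\bar x_t-\alpha\operatorname{avg}\nabla f_{ij}(x_{i,\tau_j^\ell}).\tag{6}$$

### B. Bounding the Progress of a Round

**Lemma 1.** *Let a round map $x$ to $x^+$, and put $g=\nabla f(x)$, $g^+=\nabla f(x^+)$. For every schedule and every $y$,*
$$f(x^+)-f(y)\le\frac{\|x-y\|^2-\|x^+-y\|^2}{2\alpha},\tag{7}$$
$$f(x^+)\le f(x)-\frac\alpha2\|g\|^2,\qquad\|g^+\|\le\|g\|,\tag{8}$$
$$\|x^+-J_fy\|^2+2\alpha^2\|g^+\|^2\le\|x-y\|^2+2\alpha^2\|g\|^2.\tag{9}$$

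*Proof.* Let $\Delta=x^+-x$ and $Q_{ij}=\langle\nabla f_{ij}(x^+)-\nabla f_{ij}(x),\Delta\rangle$. Their average $Q$ lies in $[0,L\|\Delta\|^2]$. Define
$$e_{ij}^\ell=\nabla f_{ij}(x_{i,\tau_j^\ell})-\nabla f_{ij}(x),\qquad E_i^2=\max_\ell\frac1n\sum_j\|e_{ij}^\ell\|^2,\qquad E^2=\frac1m\sum_iE_i^2.$$
With $\bar e=\operatorname{avg}e_{ij}^\ell$, we have $\Delta=-\alpha(g+\bar e)$ and $\|\bar e\|\le E$. Then (1) gives
$$x_{i,k}=x+\frac kH(\Delta+\zeta_{i,k}),\qquad\|\zeta_{i,k}\|\le\alpha(E+E_i).$$

For $\theta\in[0,1]$, inequality (4) and monotonicity along the segment give $\|\nabla f_{ij}(x+\theta\Delta)-\nabla f_{ij}(x)\|^2\le LQ_{ij}$. Hence $\|e_{ij}^\ell\|\le\sqrt{LQ_{ij}}+\gamma(E+E_i)$. Taking root mean squares yields $E\le\sqrt{LQ}+2\gamma E$, so $E\le\frac43\sqrt{LQ}$. Since $\|g^+-g\|^2\le LQ$,
$$\|g^+\|^2-\|g\|^2=-\frac{2Q}\alpha-2\langle g^+-g,\bar e\rangle+\|g^+-g\|^2\le-\frac{2Q}\alpha+\frac{11}3LQ\le-\frac{3Q}{2\alpha}.\tag{10}$$

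Fix $(i,j,\ell)$, abbreviate $e=e_{ij}^\ell$, and write its query point as $p=x+\theta(\Delta+\zeta)$. We have $\langle e,\Delta+\zeta\rangle\ge0$, by monotonicity if $\theta>0$ and because $e=0$ otherwise. Also $x^+-p=(1-\theta)(\Delta+\zeta)-\zeta$. The Bregman divergence $D$ of $f_{ij}$ therefore satisfies
$$D(x^+,p)=D(x^+,x)-D(p,x)-\langle e,x^+-p\rangle\le Q_{ij}+\|e\|\|\zeta\|.$$
The right side averages to at most $Q+2\alpha E^2\le\frac32Q$. Averaging the tangent lower bounds at the query points and using (6), we obtain
$$f(y)\ge f(x^+)-\frac1\alpha\langle\Delta,y-x^+\rangle-\frac32Q\qquad\text{for all }y.\tag{11}$$

Since $\frac32Q\le\frac3{16\alpha}\|\Delta\|^2$, expanding the inner product gives (7). Taking $y=x$ gives $f(x)-f(x^+)\ge\frac{13}{16\alpha}\|\Delta\|^2$. Together with $\alpha\|g\|\le\|\Delta\|+\alpha E\le\frac76\|\Delta\|$ and (10), this proves (8).

Finally, let $y^+=J_fy$ and $b=-\Delta-\alpha\nabla f(y^+)$, so that $x-y=x^+-y^++b$. Adding (11) at $y^+$ to the tangent inequality of $f$ at $y^+$ gives $\langle b,x^+-y^+\rangle\ge-\frac32\alpha Q$. Thus $\|x^+-y^+\|^2\le\|x-y\|^2+3\alpha Q$, and (10) gives (9). □

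### C. Bounding the Expansion of a Round

**Lemma 2.** *If $\gamma^2U\le1/2$ or $m=1$, the map $x\mapsto x^+$ is non-expansive.*

*Proof.* Compare two runs on the same data. Let $\nu$, $\nu_{i,k}$ and $\nu^+$ be the differences of their initial, local and final points. Let $a_{ij}^\ell$ be the difference of their table entries. Dropping a subscript denotes averaging over it. Put $A^2=\operatorname{avg}\|a_{ij}^\ell\|^2$. By (1),
$$\nu_{i,k}-\nu=-\eta\sum_{\ell<k}a_i^\ell+\eta k(a_i^0-a^0).$$
The entry $a_{ij}^0$ appears $\sigma_j$ times in the table, so Cauchy–Schwarz gives
$$\|a_i^0\|^2\le\frac Un\sum_j\frac{\sigma_j}H\|a_{ij}^0\|^2\le\frac U{nH}\sum_{j,\ell}\|a_{ij}^\ell\|^2.$$
Centering does not increase a mean square. Hence $\nu_{i,\tau_j^\ell}-\nu$ has root mean square at most $\alpha(1+\sqrt U)A$. By (4),
$$\operatorname{avg}\langle a_{ij}^\ell,\nu\rangle\ge A^2/L-\alpha(1+\sqrt U)A^2.$$
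Now (6) gives
$$\|\nu^+\|^2-\|\nu\|^2\le-\frac{2\alpha A^2}L\Big(1-\frac32\gamma-\gamma\sqrt U\Big)\le0.$$
If $m=1$, then $a_i^0=a^0$ and the terms with $\sqrt U$ are absent. □

### D. Proof of Theorem 1

Replace one sample of client $i_0$, and run one round on both data sets from the same point. The largest distance $d_i$ between corresponding iterates of client $i$ satisfies
$$d_i\le\alpha LR\Big(\frac2{mn}+\frac4n\mathbf 1_{i=i_0}\Big)+\gamma d_i.$$
The outputs therefore differ by at most $7\gamma R/(mn)$. By Lemma 2, the two complete runs differ by at most $7\gamma TR/(mn)$ after $T$ rounds.

Exchanging each sample with an independent copy, as in [4], [5], gives $\mathbb E[F(\bar x_T)-f(\bar x_T)]\le7\gamma TLR^2/(mn)$. Summing (7) and using (8) gives $f(\bar x_T)-f(x^*)\le LR^2/(2\gamma T)$. Since $\mathbb Ef(x^*)=F(x^*)$, the theorem follows. □

### E. Proof of Theorem 2

Let $y_t$ be the deterministic server iterates of (1) with each $f_{ij}$ replaced by $F_i$. By (7), $\|y_t-x^*\|\le R$. By (7) and (8),
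$$\frac{R^2}{2\alpha}\ge\sum_{k=1}^t\big(F(y_k)-F(x^*)\big)\ge\frac\alpha2\sum_{k=1}^t(t-k+1)\|\nabla F(y_t)\|^2.$$
Thus $\alpha\|\nabla F(y_t)\|\le\sqrt2R/t$.

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. At deterministic query points, each of the three gradient terms in (1) has sampling error at most $LR/\sqrt n$ in this norm. Let $d_t=\|\bar x_t-y_t\|_{L^2}$, and let $M_t$ be the largest such distance between corresponding local iterates of round $t$. Then
$$M_t\le d_t+3\gamma\big(M_t+R/\sqrt n\big).$$
So $d_{t+1}\le M_t\le2d_t+R/\sqrt n$, which gives $d_t\le2^tR/\sqrt n$. At $t_0=\lceil\frac14\log_2n\rceil$,
$$d_{t_0}\le2Rn^{-1/4},\qquad\alpha\|\nabla f(\bar x_{t_0})\|_{L^2}\le\gamma d_{t_0}+\frac{\gamma R}{\sqrt n}+\frac{\sqrt2R}{t_0}=O\Big(\frac R{\log n}\Big).$$
Let $k=T-t_0\ge T/2$. Iterating (9) gives $\|\bar x_T-J_f^ky_{t_0}\|_{L^2}=O(R/\log n)$.

For any $y$, we have $J_Fy=J_f\big(y+\alpha(\nabla f-\nabla F)(J_Fy)\big)$. Non-expansiveness of $J_f$ then gives $\|J_f^ky_{t_0}-J_F^ky_{t_0}\|_{L^2}\le k\gamma R/\sqrt n$. Finally, smoothness gives
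$$F(x)-F(x^*)\le2\big(F(y)-F(x^*)\big)+L\|x-y\|^2.$$
Take $x=\bar x_T$ and $y=J_F^ky_{t_0}$, and apply (5). □

### F. Constructing the Hard Instance

We take $L=3$, so $\alpha=\gamma/3\le1/24$, and rescale at the end. One coordinate of the model will act as a clock. Round 0 records the sample in the model. Round 1 creates a tiny displacement in a direction indexed by that record. Later rounds amplify this displacement, which only unseen examples penalize.

**Parameters.** Define
$$\beta(\sigma)=\frac\delta{\max\{\sigma/H,\delta\}},\qquad B=\frac1n\sum_j\beta(\sigma_j)=\delta U(\delta),$$
$$\kappa=\frac{\alpha B}{256},\qquad\rho=1+\frac{\alpha\kappa^2}{2^{13}},\qquad\varepsilon=\delta^2.$$
Both $\beta(\sigma_j)$ and $B$ lie in $[\delta,1]$. The hypothesis implies $\alpha^2U(\delta)\ge2^{29}$, and hence
$$\delta B\le\kappa^2/2^{13},\qquad\delta\le\kappa\le\alpha,\qquad\delta^3/2^{13}\le\rho-1\le1/2.\tag{12}$$

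Let $r=c_0(nH)^{-4}$, with $c_0$ chosen below. Put $r_2=r$ and $r_t=r\rho^{t-3}$ for $t\ge3$. From now on, $T$ is the largest integer with
$$r_T\le r_*:=10^{-4}\varepsilon(\rho-1)^2.$$

**Data.** Let $Z=\{1,2\}\times\{1,\dots,2n^2\}$, and let $P_i$ be uniform on the examples with first entry $i$. With probability at least $1/2$, no sample repeats. The *record* of a data set without repeats is
$$\omega=\sum_{i,j}\sigma_j\mathbf e_{z_{ij}}\in\mathbb R^Z.$$
Let $\Omega$ be the set of possible records, and write $\hat\omega=\omega/\|\omega\|$. Records are integer vectors with a common squared norm of at most $2nH^2$. Therefore
$$1-\langle\hat\omega,\hat\omega'\rangle\ge1/(4nH^2)\qquad(\omega\ne\omega').\tag{13}$$

Choose unit vectors $b_\omega\in\mathbb R^{d'}$ with $|\langle b_\omega,b_{\omega'}\rangle|\le10^{-4}\delta^2$ for $\omega\ne\omega'$. Since $|\Omega|\le(2n^2)^{2n}$, random sign vectors and Hoeffding's inequality allow $d'=O(\delta^{-4}n\log n)$.

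Set $\xi=4n\sqrt r/(\eta\|\omega\|)$. Then $\sqrt r\le\xi\le4\sqrt{c_0}/(\alpha nH)$, and $T\le3+\log(1/r)/\log\rho$. By (12), we can choose $c_0$, depending only on $\delta$, so that
$$r\le\min\Big\{\frac{r_*}2,\frac{\alpha^2}{2^{19}nH^2}\Big\},\qquad\xi\le\frac1{2H},\qquad\xi+2T\sqrt r\le\frac\varepsilon{16}.\tag{14}$$
With this choice, $T\ge4$, $T=O_\delta(\log(nH))$ and $r_T\ge r_*/2$. Writing $\Lambda_t=2\sqrt r+4\sum_{3\le k\le t+1}r_k$ and summing geometric series, we get
$$\xi+\sum_{t=0}^{T-1}\Lambda_t\le\frac\varepsilon{16}+\frac{9r_T}{(\rho-1)^2}\le\frac\varepsilon8.\tag{15}$$

**Pulses.** A model is $x=(s,w,u,u')\in\mathbb R\times\mathbb R^Z\times\mathbb R^{d'}\times\mathbb R^{d'}$. The clock is $x^s=s$, and $x^\perp=(w,u,u')$.

Each *pulse* below has a window $W$, an amplitude, and a vector $v_{W,\omega,z}$ for every $z$ and $\omega$ with $\omega_z\ne0$. Here $3\le t<T$ and $\beta=\beta(\omega_z)$. The sign $\pm$ is $+$ for examples of client 1 and $-$ for those of client 2.

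| Pulse | Window | Amplitude | Vector |
|---|---|---|---|
| seed | $[\frac32-\varepsilon,\frac74+\varepsilon]$ | $\sqrt r$ | $(\frac{\sqrt r}4\hat\omega,\,-\frac{64r}\alpha b_\omega,\,0)$ |
| anchor $t$ | $[t-\varepsilon,t+\varepsilon]$ | $r_t$ | $\frac{r_t}8(0,\,\beta^2b_\omega,\,\pm\beta b_\omega)$ |
| gain $t$ | $[t+\frac12-\varepsilon,t+\frac34+\varepsilon]$ | $r_t$ | $r_t(0,\,-\frac{\kappa^2}{128}b_\omega,\,\pm\kappa b_\omega)$ |

The norm of each vector is at most its amplitude, and all amplitudes are at most $\varepsilon/4$.

Define a continuous piecewise linear function $\psi:\mathbb R\to\mathbb R$ as follows. Its leftmost slope is $-1/\alpha$. At each endpoint of a pulse window, the slope increases by the amplitude of that pulse. Its only other breakpoint is $T+2$, and $\psi=0$ on $[T+2,\infty)$. By (15), all slopes before $T+2$ are at most $-1$, so $\psi$ is convex.

We call every maximal closed interval of linearity a window. Let $\psi_W$ be the affine function that agrees with $\psi$ on the window $W$. Define
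$$M_z(y)=\max_W\Big\{\psi_W(y^s)+\max_{\omega\in\Omega:\,\omega_z\ne0}\langle v_{W,\omega,z},y^\perp\rangle\Big\},\tag{16}$$
where $v_{W,\omega,z}=0$ if $W$ is not a pulse window.

**Loss.** Let $\operatorname{hub}(a)$ equal $0$ for $a\le0$, $a^2/2$ on $[0,1]$, and $a-1/2$ for $a\ge1$. Let
$$K_z=\operatorname{conv}\big(\{0\}\cup\{128r_Tb_\omega:\omega_z\ne0\}\big).$$
Set $\phi=\phi_1+\phi_2+\phi_3$, where
$$\phi_1(x;z)=\tfrac12\operatorname{hub}(\xi-s-w_z),$$
$$\phi_2(x;z)=\min_y\Big\{M_z(y)+\tfrac12\|x-\mathbf e_s/\alpha-y\|^2\Big\},$$
$$\phi_3(x;z)=\operatorname{hub}\big(\operatorname{dist}(u,K_z)\big).$$
Each term is nonnegative, convex and 1-smooth, the last two being Moreau envelopes. All three vanish at $x^*=(R_0,0,0,0)$, where $R_0=T+2+1/\alpha$. Also $\|\nabla\phi\|\le1/\alpha+3\le3R_0$. The problem is thus admissible with $L=3$ and $R=R_0$.

### G. Bounding the Trajectory on the Hard Instance

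We call the minimizer $y=x-\mathbf e_s/\alpha-\nabla\phi_2(x;z)$ the *proximal point* of $x$. The gradient $\nabla\phi_2(x;z)$ is a convex combination of the gradients of the affine pieces that are maximal at $y$. In particular, $y^s=s-\lambda$, where $\lambda=\partial_s\phi_2+1/\alpha\in[0,1/\alpha]$.

Fix a data set without repeats, with record $\omega$. We first study the *restricted* losses, which keep only this $\omega$ in the inner maximum of (16). Lemma 5 will show that the restriction does not change the run.

**Lemma 3.** *If $\|y^\perp\|\le\varepsilon/2$, every maximizing window in (16) is within distance $\varepsilon/2$ of $y^s$. The same holds for the restricted maximum.*

*Proof.* Let $b$ be an endpoint of a pulse of amplitude $A$. The value of the window to the right of $b$, minus that of the window to its left, is $A(y^s-b)$ up to an error of at most $A\varepsilon/2$. If $|y^s-b|>\varepsilon/2$, the window on the side of $y^s$ is therefore strictly larger. The same comparison holds at $b=T+2$, with no error. □

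**Lemma 4.** *Give step $\ell<H$ of round $t$ the time $\theta=t+\ell/H$. The restricted run has the following properties.*

*(i) Up to and including $\bar x_T$, we have $\|x^\perp\|\le\varepsilon/4$ and $|s-\theta|\le\varepsilon/8$. In rounds $t<T$, proximal points satisfy $\|y^\perp\|\le\varepsilon/2$ and $|y^s-\theta|\le\varepsilon/4$.*

*(ii) In rounds $1\le t<T$, the two clients are at $(s,\chi\hat\omega,pb_\omega,\pm qb_\omega)$, with $\frac34\sqrt r\le\chi\le\sqrt r$. In round 1, $0\le p\le64r$ and $q=0$.*

*(iii) In rounds $2\le t<T$, we have $\frac34r_t\le p\le128r_t$ and $-\alpha\delta r_t\le q\le r_t$. If $t\ge3$ and $\ell\ge H/4$, then $q\ge4\kappa r_t$.*

*(iv) For $2\le t\le T$, the server model has $q=0$ and $p=\bar p_t\in[r_t,64r_t]$.*

*Proof.* We use induction on time. Each bound on an iterate below depends only on earlier queries.

*The clock.* Suppose the current iterate satisfies the first two bounds of (i), with $t<T$. Then $\|y^\perp\|\le\varepsilon/2$. Since $y^s\le s$, Lemma 3 gives $\lambda\le\Lambda_t$. By (15), $|y^s-\theta|\le\varepsilon/4$, so every maximizing window is at distance less than $\varepsilon$ from $\theta$. Consequently:

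> (P) The $\perp$-part of $\nabla\phi_2$ is zero unless some pulse window is at distance less than $\varepsilon$ from $\theta$. In that case the pulse is unique, and the $\perp$-part is $\vartheta v_{W,\omega,z}$ with $0\le\vartheta\le1$. We have $\vartheta=1$ if $\theta$ is the center of an anchor window, or if $\theta$ is in a seed or gain window and $\ell/H\in[\frac12,\frac34]$.

The two clients have equal $s$-derivatives, as shown below, so the correction in (1) has no $s$-part. The clock thus loses at most $\alpha\Lambda_t$ in round $t$. It gains at most $\alpha\xi/2$ from $\phi_1$, in round 0 only. Hence (15) maintains $|s-\theta|\le\varepsilon/8$. The bounds below maintain $\|x^\perp\|\le\xi+129r_T\le\varepsilon/4$. They also keep $u$ in $K_z$ for every training example, so $\phi_3$ contributes no gradient.

*Round 0.* Only the leftmost window is maximal, so $\nabla\phi_2=-\mathbf e_s/\alpha$. At the origin, $\nabla\phi_1=-\frac\xi2(\mathbf e_s+\mathbf e_z)$. At step $\ell\ge1$, (1) gives $s\ge\ell/H$, $w_z\ge-\eta\ell\xi/2$ and $\|w\|\le\xi$. Thus $s+w_z\ge1/(2H)\ge\xi$, and $\nabla\phi_1=0$. By (6), the round ends with
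$$w=\frac{\eta\xi}{4n}\,\omega=\sqrt r\,\hat\omega,\qquad u=u'=0.$$

*Symmetry.* In later rounds, $s\ge1/2$ and $w_z\ge0$, so $\nabla\phi_1=0$. Since $\omega_{z_{1j}}=\omega_{z_{2j}}=\sigma_j$, the restricted functions $\phi_2(\cdot\,;z_{1j})$ and $\phi_2(\cdot\,;z_{2j})$ are exchanged by $u'\mapsto-u'$. The iterates therefore have the form in (ii), the server has $q=0$, and the correction acts only on $q$.

*Round 1.* Only the seed acts. By (P) and (2), $p$ increases to $\bar p_2\in[2r,64r]$, while $\chi$ decreases by at most $\alpha\sqrt r/4$. Afterwards $\chi$ is constant.

*Anchor entries in rounds $t\ge2$.* A table entry can contain an anchor vector only if $\tau=0$, $0<\tau<2\varepsilon H$, or $\tau>(1-2\varepsilon)H$. By (2), the last two cases cover a fraction at most $4\varepsilon$ of the pairs $(j,\ell)$. Also $(\sigma_j/H)\beta(\sigma_j)\le\delta$. Summing over the anchor entries gives
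$$\frac1{nH}\sum\beta(\sigma_j)^2\le\delta B+4\varepsilon\le5\delta B,\qquad\frac1{nH}\sum\beta(\sigma_j)\le5\delta.$$
Their amplitudes are at most $\frac32r_t$. Over the round, these entries thus decrease $p$ by at most $\alpha\delta Br_t$ and $q$ by at most $\alpha\delta r_t$. Nothing else acts on $p$ or $q$ in round 2. This proves (iii) for $t=2$ and (iv) for $t=3$.

*Rounds $3\le t<T$.* Every initial gradient contains its full anchor vector. The correction therefore increases $q$ by $\eta Br_t/8$ per step, and table entries can only decrease $q$. Hence $q\le r_t$.

Before step $H/4$, the $\perp$-part of each entry is a multiple in $[0,1]$ of its initial value, so $q\ge0$. From step $H/4$ on,
$$q\ge\alpha r_t\Big(\frac B{32}-\delta-\kappa\Big)\ge\frac{\alpha Br_t}{64}=4\kappa r_t.$$

By (P) and (2), the gain entries increase $p$ by a total between $2(\rho-1)r_t$ and $64(\rho-1)r_t$. By (12), the anchor entries decrease it by at most $(\rho-1)r_t$. Therefore
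$$(\rho-1)r_t\le\bar p_{t+1}-\bar p_t\le64(\rho-1)r_t,$$
which propagates (iv). Within the round, $(1-\alpha\delta B)r_t\le p\le64\rho r_t$, which completes (iii). □

**Lemma 5.** *The actual run and the restricted run coincide up to $\bar x_T$.*

*Proof.* Let $y$ be the proximal point of a query in the restricted run. It suffices to show that the full and restricted maxima agree at $y$. The full maximum is at least as large everywhere, so $y$ is then also its proximal point, and the gradients agree.

By Lemmas 3 and 4(i), we need only consider a pulse at distance less than $\varepsilon$ from $\theta$. We must show that $\omega$ attains its inner maximum in (16). By (P), $y^\perp=x^\perp-\vartheta v$, where $v=v_{W,\omega,z}$.

For the seed, the $w$-part of $y$ is a multiple of $\hat\omega$ with coefficient at least $\sqrt r/2$. By (13), this part favors $\omega$ over every other record by at least $r/(32nH^2)$. The $u$-part of $y$ has norm at most $128r/\alpha$, so it changes the comparison by at most $2^{14}r^2/\alpha^2$. By (14), $\omega$ is a maximizer.

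For the other pulses, let $A\in\{r_t,r_{t+1}\}$ be the amplitude, and note that $\langle v,y^\perp\rangle\ge\langle v,x^\perp\rangle-\|v\|^2$. For an anchor, Lemma 4(iii) gives $p\ge A/2$ and $q\ge-\alpha\beta A$, so
$$\langle v,y^\perp\rangle\ge A^2\beta^2\Big(\frac1{16}-\frac\alpha8-\frac1{32}\Big)\ge\frac{\delta^2A^2}{64}.$$
For a gain pulse, $\ell\ge H/4$, so
$$\langle v,y^\perp\rangle\ge A^2(-\kappa^2+4\kappa^2-2\kappa^2)\ge\delta^2A^2.$$
In both cases, near-orthogonality bounds the value of any other record by $10^{-4}\delta^2\cdot A\cdot130A<\delta^2A^2/64$. □

### H. Proof of Theorem 3

Assume that no sample repeats. We first show that $x^\perp$ stays fixed after $\bar x_T$.

Consider a point with $x^\perp=\bar x_T^\perp$ and $s\ge T-\varepsilon/8$. If the last window is maximal at its proximal point, then $y^s\ge T+2$. Otherwise $\lambda\le\Lambda_{T-1}$, and $y^s\ge T-\varepsilon/4$. In either case, Lemma 3 excludes every pulse. The gradient is then the same for all training examples, and it is a multiple of $\mathbf e_s$ with coefficient in $[-1/\alpha,0]$. It vanishes when $s\ge R_0$.

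It follows that $x^\perp$ is constant from $\bar x_T$ on. The clock is nondecreasing and advances by at most 1 per round, so every server iterate has $s\le R_0+1$.

Let $\hat x$ be a convex combination of server iterates. There are two cases.

*The iterates with $t<T$ carry at least half the weight.* Then $\hat x^s\le(T+R_0+1)/2\le R_0-1$. For every $z$, we have $M_z(y)\ge\max\{0,T+2-y^s\}$. Hence $\phi_2(\hat x;z)\ge\operatorname{hub}(R_0-\hat x^s)\ge1/2$, and $F(\hat x)\ge1/2$.

*The iterates with $t\ge T$ carry more than half the weight.* Then the $u$-part of $\hat x$ is $pb_\omega$ with $p\ge r_T/2$. An unseen example $z$ has $\omega_z=0$, so
$$\operatorname{dist}(pb_\omega,K_z)\ge p-128r_T\cdot10^{-4}\delta^2\ge r_T/4.$$
Thus $\phi_3(\hat x;z)\ge r_T^2/32$. Unseen examples have probability at least $1/2$ under each $P_i$, so $F(\hat x)\ge r_T^2/64$.

In both cases, $F(\hat x)-F(x^*)\ge r_*^2/256$. By (12), this is bounded below in terms of $\delta$ alone.

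For general $L$ and $R$, use the loss $\frac{LR^2}{3R_0^2}\,\phi(R_0x/R;z)$. It is admissible, and its run with the same $\gamma$ is a rescaling of the run above. Since $R_0=O_\delta(\log(nH))$, we obtain (3). □

### I. Proof of Corollary 1

In (a) and (b), the lower-bound hypotheses force $H\ge8$. The interval $[H/2,3H/4]$ then contains at least $H/8$ integers.

(a) Here $\sigma_j=1$ and $\pi(k)=1/H$, so (2) holds. We have $U=H$ and $U(\delta)=\min\{H,1/\delta\}$. Take $\delta=\gamma^2/C_0$.

(b) Here $\sigma_j=j$, and $\pi(k)=\min\{n,H-k\}/(nH)$ for $k\ge1$. This is at most $1/H$, and at least $1/(4H)$ for $k\le3H/4$, so (2) holds. With $K=H/n$, we have $K\log n\le U\le K(1+\log n)$, which gives the first claim.

For the second claim, take $\delta=\exp(-2C_0/\gamma^2)$. If $\delta H\le1$, then $U(\delta)=U$. If $\delta H\ge n$, then $U(\delta)=1/\delta$. Otherwise $1\le K<1/\delta$, and
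$$U(\delta)\ge\frac K2\int_0^n\frac{dx}{\max\{x,\delta H\}}=\frac K2\Big(1+\log\frac1{\delta K}\Big)\ge\frac12\log\frac1\delta,$$
since the middle expression increases in $K$ on $[1,1/\delta]$. In every case, $\gamma^2U(\delta)\ge C_0$.

(c) Each $\sigma_j$ is at least $2\gamma^2H$, so $\gamma^2U\le1/2$. □

## VI. Conclusion

Refresh schedules with identical optimization guarantees can have very different test error. `FedTrack` attains the optimal rate when the first gradients of a round stay in the table long enough. With cyclic refreshes, fixed $\eta LH$ and $n\le H\le n^{O(1)}$, its worst-case rate is $\Theta(1/\log^2n)$, and a short initial pause removes this loss. Our hard instance gives the two clients different distributions. Whether the lower bound persists for identically distributed clients remains open.
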